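# Understanding the Lifetime of Noise Memorization in Noisy Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gradient descent is the basic algorithm of private deep learning. On signal–noise patch data, a two-layer CNN with activation $\mathrm{ReLU}^q$ trained this way is known to memorize the data noise when $n\,\mathrm{SNR}^q\ll1$. We ask how long this memorization lasts, and answer the question in the small-step limit. For $n^{-1/2}\ll\mathrm{SNR}\ll n^{-1/q}$, it ends at a time $t_*$ with $\log\log t_*\sim\Delta$. We determine the barrier $\Delta$ including its leading constant, and it does not depend on the level of injected noise. With a small weight decay, $\log t_*\sim\Delta$. Before $t_*$, the network fits the data, predicts at chance and is exposed to membership inference. After $t_*$, its test error vanishes and its weights no longer distinguish a training patch from a random decoy. For $\mathrm{SNR}\ll n^{-1/2}$, no such time exists.

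## 1 Introduction

Differentially private (DP) training adds Gaussian noise to every gradient step (Abadi et al., 2016). Ding et al. (2025) studied how this noise affects feature learning. Their inputs $\mathbf x=[y\mathbf v,\boldsymbol\xi]$ consist of a feature signal and a patch of data noise. Their learner is a two-layer CNN with activation $\sigma(z)=\max\{0,z\}^q$, $q>2$, trained by noisy gradient descent (NoisyGD) without clipping.

Plain gradient descent memorizes the data noise in this model when $n\,\mathrm{SNR}^q\ll1$, where SNR is the signal-to-noise ratio (Cao et al., 2022). One of the two main findings of Ding et al. is that NoisyGD does so too. Their analysis ends at an iteration $T_p^*$, before the accumulated noise outgrows the initialization. Past that point, the noise keeps overwriting what was memorized, and the gradient keeps restoring it. This raises a question:

*Does data noise memorization survive indefinitely, and if not, when does it end?*

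We measure time by a clock $\tau$ that counts how often the noise has renewed the weights. Without weight decay, $\tau\approx\frac12\log t$. With $m$ filters per class and $Z\sim\mathcal N(0,1)$, set

$$
\varsigma^2=2\operatorname{Var}\sigma(Z),\qquad
a=\left(\frac{\varsigma\sqrt{2\pi m}}{q\,n\,\mathrm{SNR}^q}\right)^{1/(q-2)},\qquad
\Delta=\frac{q-2}{2q}\,a^2. \tag{1}
$$

**Theorem 1.1 (Informal).** *Let $\mathrm{SNR}=n^{-\rho}$ and fix $\nu\in(0,1)$. Under Condition 4.1, the following hold as $n\to\infty$.*

| Signal strength | Time | Training error | Test error | Membership advantage |
|---|---|---|---|---|
| $1/q<\rho<1/2$ | $\log n\lesssim\tau\le e^{(1-\nu)\Delta}$ | $0$ | $1/2$ | $\ge1/2$ |
| $1/q<\rho<1/2$ | $\tau\ge e^{(1+\nu)\Delta}$ | $0$ | $0$ | $0$ |
| $\rho>1/2$ | $\tau\gtrsim\log n$ | $0$ | $1/2$ | $\ge1/2$ |

For example, $q=3$ gives $\Delta=\frac{15\pi-4}{27}\cdot\frac{m}{n^2\,\mathrm{SNR}^6}$. Doubling the SNR divides this barrier by 64, whereas multiplying the injected noise by a power of $n$ leaves it unchanged.

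Our contributions are as follows.

- **A sharp lifetime.** We prove matching upper and lower bounds on the time of delayed generalization, starting from random initialization.
- **A different long-run threshold.** For NoisyGD, $\mathrm{SNR}\approx n^{-1/q}$ is where a barrier appears. Eventual generalization is decided at $\mathrm{SNR}\approx n^{-1/2}$.
- **Erasure of memorized patches.** Further training takes the membership advantage of the last iterate from at least $1/2$ to $0$, even against an attacker who sees all the weights.

Complete proofs are in the Appendix.

## 2 Related Work

**Theory on differentially private learning.** Xu and Chen (2026) and Zhang et al. (2026) use patch models to study fairness, robustness and long-tailed data under DP-SGD. For convex losses, the privacy loss of the last iterate can stay bounded in time (Chourasia et al., 2021; Altschuler and Talwar, 2022). Our problem is nonconvex, and its average-case leakage first becomes large and later vanishes.

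**Feature learning theory.** The model and the signal–noise decomposition come from Cao et al. (2022). The closest result is that of Shi et al. (2025), who show that DP-GD can generalize in essentially our SNR window. Their activation becomes linear above a small threshold, and the injected noise lifts the signal past that threshold. For the pure power activation, enlarging the weights gives the signal no such advantage. We show that generalization then requires a rare fluctuation, and we compute its exponential rate.

**Metastability.** Escape times that are exponential in a barrier go back to Kramers (1940). Ben Arous et al. (2020) use free energy wells to prove lower bounds for Langevin dynamics in tensor PCA. Rubin et al. (2024) describe grokking as a first-order transition using equilibrium mean-field methods. Ersoy and Wiesner (2026) report Arrhenius scaling in deliberately trapped linear networks. The picture of grokking as barrier crossing is due to these last two works. Our contribution is a proof of a sharp rate for a nonlinear network whose dimension grows with $n$. Our coupling adapts the monotonicity argument for reflected diffusions (Tanaka, 1979) and the comparison with independent particles used in propagation of chaos (Sznitman, 1991).

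## 3 Preliminaries

We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. Norms without a subscript are Euclidean or Frobenius.

**Definition 3.1 (Data Distribution).** Fix $\mathbf v\in\mathbb R^d$ and let $\mathbf H$ be the projection onto $\mathbf v^\perp$. A sample has a uniform label $y\in\{\pm1\}$ and input $\mathbf x=[y\mathbf v,\boldsymbol\xi]$, where $\boldsymbol\xi\sim\mathcal N(0,\sigma_\xi^2\mathbf H)$ is independent of $y$. We write $s=\mathrm{SNR}=\|\mathbf v\|/(\sigma_\xi\sqrt d)$.

**Learner model.** Fix $q>2$. The network and its loss on $n$ independent samples are

$$
f(\mathbf W,\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\sigma(\langle\mathbf w_{j,r},y\mathbf v\rangle)+\sigma(\langle\mathbf w_{j,r},\boldsymbol\xi\rangle)\big],
\qquad
L_D(\mathbf W)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(\mathbf W,\mathbf x_i)}\big).
$$

**Noisy gradient descent.** NoisyGD subtracts $\eta(\nabla L_D+\gamma\mathbf W+\mathbf z)$ at each step. All entries of $\mathbf z$ are independent $\mathcal N(0,\sigma_z^2)$, as in the Gaussian mechanism. The weight decay $\gamma\ge0$ is optional, and Ding et al. take $\gamma=0$. We study the limit $\eta\to0$ at fixed noise intensity $\eta\sigma_z^2=2/\beta$:

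$$
d\mathbf W=-\big(\nabla L_D(\mathbf W)+\gamma\mathbf W\big)dt+\sqrt{2/\beta}\,d\mathbf B_t,\qquad \mathbf W_0\sim\mathcal N(0,\sigma_0^2I). \tag{2}
$$

Let $\mathrm{Train}$ and $\mathrm{Test}$ be the expected training and test misclassification rates.

**Definition 3.2 (Membership Advantage).** Let $\boldsymbol\xi_1'$ be the image of $\boldsymbol\xi_1$ under an independent, uniformly random orthogonal map that fixes $\mathbf v$. Set

$$
\mathrm{Adv}=d_{\mathrm{TV}}\big((\mathbf W,y_1,\boldsymbol\xi_1),\ (\mathbf W,y_1,\boldsymbol\xi_1')\big).
$$

This is the best possible advantage in telling a training sample from a fresh decoy with the same label and norm, given the weights and $\mathbf v$.

## 4 Main Results

All limits are taken as $n\to\infty$.

**Condition 4.1.** Fix $\rho>1/q$ and $c_0\ge2$, and let $C=C(q,\rho,c_0)$ be sufficiently large. Suppose that:

- The SNR is $s=n^{-\rho+o(1)}$, and the width satisfies $\log^Cn\le m\le n^{o(1)}$.
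- The quantities $\beta$, $\sigma_0$ and $\sigma_\xi\sqrt d$ lie in $[n^{-c_0},n^{c_0}]$, and $0\le\gamma\le n^{-C}$.
- The dimension satisfies $d\ge n^3(nm+\beta)$.

For $\beta=O(nm^2)$, the last requirement asks for no more than the order $m^2n^4$ assumed by Ding et al.

**Definition 4.2 (Noise Clock).** Let $R_t^2$ be the variance that a weight would have without the loss, so $R_0=\sigma_0$ and $\frac{d}{dt}R_t^2=2/\beta-2\gamma R_t^2$. Set $\tau=\int_0^t(\beta R_{t'}^2)^{-1}dt'$ and $\mathbf X=\mathbf W/R$. Explicitly,

$$
t=\frac{\beta\sigma_0^2}{2}(e^{2\tau}-1)\quad(\gamma=0),\qquad
t=\frac1{2\gamma}\log\big(1+\gamma\beta\sigma_0^2(e^{2\tau}-1)\big)\quad(\gamma>0). \tag{3}
$$

From now on, time means $\tau$. Put $k_0=\lceil C\log n\rceil$ and $\tau_0=5k_0$. The time $\tau_0$ corresponds to $t=\operatorname{poly}(n)$.

Let $b_{j,r}=j\langle\mathbf X_{j,r},\mathbf v\rangle/\|\mathbf v\|$. Let $u_i\in\mathbb R^{2m}$ list the numbers $\langle\mathbf X_{j,r},\boldsymbol\xi_i\rangle/(\sigma_\xi\sqrt d)$, with the $m$ filters of class $y_i$ first. Define

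$$
S_y(b)=\sum_{r=1}^m\big[\sigma(b_{y,r})-\sigma(-b_{-y,r})\big],\qquad N(u)=\sum_{r\le m}\sigma(u_r)-\sum_{r>m}\sigma(u_r).
$$

Then $y_if(\mathbf W,\mathbf x_i)=A\mu_i$, where $A=(R\sigma_\xi\sqrt d)^q/m$ and $\mu_i=s^qS_{y_i}(b)+N(u_i)$. Equation (2) becomes

$$
d\mathbf X=\Big(-\mathbf X+\sum_i\lambda_i\nabla\mu_i\Big)d\tau+\sqrt2\,d\mathbf B_\tau,\qquad \lambda_i=\frac{\beta A}{n(1+e^{A\mu_i})}. \tag{4}
$$

We call $\lambda_i$ the *force* of sample $i$ and write $\Lambda_y=\sum_{i:y_i=y}\lambda_i$.

Let $G_{ik}=\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle/(\sigma_\xi^2d)$. Standard concentration shows that, with probability $1-o(1)$, we have $\|G-I\|_{\rm op}=O(\sqrt{n/d})$ and each class has $(\frac12+o(1))n$ samples. We call such data *typical*. Let $\mathbf X^\parallel$ be the projection of the filters onto the span of the data, and let $K=2m(n+1)+q\beta$.

**Lemma 4.3 (Decomposition).** *Given typical data, there are independent stationary Ornstein–Uhlenbeck (OU) processes $dg_i=-g_i\,d\tau+\sqrt2\,dB_i$ in $\mathbb R^{2m}$, for $0\le i\le n$, such that*

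$$
b=g_0+\Gamma,\qquad u_i=g_i+\Phi_i+\omega_i,
$$

$$
\dot\Gamma=-\Gamma+s^q\sum_y\Lambda_y\nabla S_y(b),\qquad \dot\Phi_i=-\Phi_i+\lambda_i\nabla N(u_i),\qquad \Gamma(0)=\Phi_i(0)=0.
$$

*On any unit time interval, except with probability $e^{-n}$, we have for all $i$*

$$
\|\mathbf X^\parallel\|,\ \|u_i\|,\ \|\Phi_i\|=O(\sqrt K),\qquad \|\omega_i\|=O(1/n). \tag{5}
$$

Here $\Gamma$ and $\Phi_i$ are normalized versions of the usual signal and memorization coefficients. We have $\Gamma\ge0$ coordinatewise. The first $m$ coordinates of $\Phi_i$ are nonnegative, and the others are nonpositive.

The main step of the proof shows that, while the signal is small, keeping one class memorized takes an almost constant average force

$$
\bar\Lambda=\frac{n}{\varsigma\sqrt{2\pi m}},\qquad\text{for which}\qquad q\,s^q\bar\Lambda\,a^{q-2}=1. \tag{6}
$$

The same force acts on the signal. Informally, a signal coordinate therefore moves in the potential $b^2/2-s^q\bar\Lambda b^q$, which has a barrier of height $\Delta$ at $b=a$.

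### 4.1 Feature Signal Learning

**Theorem 4.4.** *Assume Condition 4.1 with $\rho<1/2$, and fix $\nu\in(0,1)$. Uniformly over $\tau\ge e^{(1+\nu)\Delta}$,*

$$
\mathrm{Train}=o(1),\qquad \mathrm{Test}=o(1),\qquad \mathrm{Adv}=o(1).
$$

Once the signal is learned, a given sample rarely exerts any force. The injected noise then erases its trace.

### 4.2 Data Noise Memorization

**Theorem 4.5.** *Assume Condition 4.1 and fix $\nu\in(0,1)$. Then*

$$
\mathrm{Train}=o(1),\qquad \mathrm{Test}=\tfrac12+o(1),\qquad \mathrm{Adv}\ge\tfrac12-o(1)
$$

*uniformly over $\tau_0\le\tau\le e^{(1-\nu)\Delta}$ if $\rho<1/2$, and uniformly over all $\tau\ge\tau_0$ if $\rho>1/2$.*

The attack is the usual one, which declares a sample a member when it is classified correctly (Yeom et al., 2018). Combining the two theorems with (3) gives the lifetime in training time.

**Corollary 4.6.** *Under Condition 4.1 with $\rho<1/2$, the transition between these two behaviors occurs at*

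$$
\log\log t_*=(1+o(1))\Delta\quad\text{if }\gamma=0,\qquad\quad
\log t_*=(1+o(1))\Delta\quad\text{if }\gamma\ge n^{-O(1)}.
$$

## 5 Conclusion

Between $\mathrm{SNR}=n^{-1/2}$ and $\mathrm{SNR}=n^{-1/q}$, data noise memorization under NoisyGD is a metastable state with an explicit lifetime. That lifetime is very long. To leading order it is shortened by stronger features, more samples or fewer filters, and it is unaffected by the amount of noise.

The results concern the diffusion (2) at fixed noise intensity, so the privacy budget given by composition grows with time. The erasure guarantee is an average-case statement about one iterate and is not differential privacy. Fixed step sizes and the boundary exponents $\rho=1/q$ and $\rho=1/2$ are not covered.

## A Support Lemmas

We condition on typical data unless stated otherwise. "With high probability" means with probability $1-o(1)$. The notation $\widetilde O$ hides a power of $\log n$ whose exponent depends only on $q$. Since $C$ is large, $\widetilde O(m^{-1/8})$ and $\widetilde O(m^{-1/(2q)})$ are $o(1)$. For integers $k$, write

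$$I_k=[k,k+1],\qquad J_k=[k-3k_0,k+1].$$

When $\rho<1/2$, we have $a=n^{(q\rho-1)/(q-2)+o(1)}$, and this exponent lies in $(0,\rho)$. Hence, for some $c>0$,

$$
a\ge n^c,\qquad as\le n^{-c},\qquad \Delta\le n^{1-c}. \tag{7}
$$

For $Z\sim\mathcal N(0,I_{2m})$, the variable $N(Z)$ is a sum of $m$ independent symmetric variables of variance $\varsigma^2$. By Berry–Esseen, its distribution function is within $O(m^{-1/2})$ of that of $\mathcal N(0,\varsigma^2m)$.

We also use a theorem of Diaconis and Freedman (1987). For $k\le D-4$, the first $k$ coordinates of a uniform point on the sphere of radius $\sqrt D$ in $\mathbb R^D$ are within total variation $2(k+3)/(D-k-3)$ of $\mathcal N(0,I_k)$.

**Lemma A.1.** *Let $\tau\ge k_0$. If $\mu_i\le0$, then $\lambda_i\ge n$. If $\mu_i\ge s^q/2$, then $\lambda_i(1+\mu_i)\le e^{-n/4}$.*

*Proof.* Definition 4.2 gives $R^{-2}=\gamma\beta+e^{-2\tau}(\sigma_0^{-2}-\gamma\beta)$. For large $C$, it follows that $A\ge\max\{2n^2/\beta,\ ns^{-q}\}$. This gives the first claim. For the second, $z=A\mu_i\ge n/2$, while $\lambda_i\mu_i\le\beta ze^{-z}/n$ and $1\le2s^{-q}\mu_i$. ∎

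**Lemma A.2.** *At any fixed time, the probability given $\mathbf X$ of misclassifying a fresh sample with label $y$ is*

$$Q\big(s^qS_y(b)/(\varsigma\sqrt m)\big)+o_P(1),$$

*where $Q$ is the standard Gaussian tail. The same holds for the decoy. Given $\mathbf X$ and the data, $\mathbf X\boldsymbol\xi_1'/\|\boldsymbol\xi_1'\|$ is within total variation $o_P(1)$ of $\mathcal N(0,I_{2m})$.*

*Proof.* The normalized preactivations of a fresh patch have law $\mathcal N(0,\Sigma)$, where $\Sigma=\mathbf X\mathbf H\mathbf X^\top/d$. The part of $\mathbf X$ orthogonal to the data is standard Gaussian. With (5), this gives

$$\|\Sigma-I\|=O_P\big(m/\sqrt d+K/d\big)=o_P(1).$$

So $\mathcal N(0,\Sigma)$ is within total variation $o_P(1)$ of $\mathcal N(0,I)$, and Berry–Esseen applies. For the decoy, first apply the Diaconis–Freedman bound in $\mathbf v^\perp$, and use $\|\boldsymbol\xi_1\|=(1+o(1))\sigma_\xi\sqrt d$. ∎

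The next lemma is Kramers' law for a force that is constant only on average.

**Lemma A.3.** *Fix $\nu\in(0,1)$ and $M\ge1$, and let $a\to\infty$ and $\epsilon_n\downarrow0$. Let $B$ be a scalar Brownian motion. There are a constant $\delta>0$ and a high-probability event, determined by $B$, on which the following holds.*

*Let $x,\mathcal A,\mathcal E$ be continuous on $[0,T']$, with $\mathcal A$ and $\mathcal E$ nondecreasing. Suppose that $\mathcal A(\tau)-\tau$ and $\mathcal E(\tau)$ change by at most $\epsilon_n$ on every interval of length at most one.*

*(a) Suppose that $T'\le e^{(1-\nu)\Delta}$, $x(0)\le\delta$ and $x\le1$, and that wherever $x\ge\delta$,*

$$dx\le-x\,d\tau+x^{q-1}d\mathcal A+d\mathcal E+\tfrac{\sqrt2}{a}dB.$$

*Then $x(T')<1$.*

*(b) Suppose that $T'=e^{(1+\nu)\Delta}$, $x\ge-3$ and*

$$dx\ge-x\,d\tau+x_+^{q-1}d\mathcal A+\tfrac{\sqrt2}{a}dB.$$

*Then $\max x\ge M$.*

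*Proof.* Let $V(z)=z^2/2-z_+^q/q$. Then $\sup_{z'\le z}(V(z)-V(z'))=V(1)=\Delta/a^2$. Put $V_\pm(z)=V(z)\mp\delta z$ and let

$$dz^\pm=-V_\pm'(z^\pm)\,d\tau+\tfrac{\sqrt2}{a}dB.$$

The process $z^+$ starts at $\delta$ and is reflected upward there. The process $z^-$ starts at $-3$.

*Hitting times.* The function

$$\psi(w)=a^2\int_\delta^w\!\!\int_\delta^z e^{a^2(V_+(z)-V_+(z'))}dz'\,dz$$

satisfies $\psi'(\delta)=0$ and $a^{-2}\psi''-V_+'\psi'=1$. By optional stopping, $z^+$ reaches $1-\delta$ by time $e^{(1-\nu)\Delta}$ with probability at most

$$e^{(1-\nu)\Delta}/\psi(1-\delta)\le e^{-\nu\Delta+O(\delta a^2)}.$$

The mean time for $z^-$ to reach $M+1$ is

$$a^2\int_{-3}^{M+1}\!\!\int_{-\infty}^z e^{a^2(V_-(z)-V_-(z'))}dz'\,dz\le e^{\Delta+O_M(\delta a^2)}.$$

Take $\delta$ small. Then, with high probability, $z^+$ stays below $1-\delta$ until $e^{(1-\nu)\Delta}$, and $z^-$ reaches $M+1$ before $e^{(1+\nu)\Delta}$.

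*Averaging.* Cut $[0,e^{2\Delta}]$ into cells of length $h=\sqrt{\epsilon_n}$. Except with probability $O(e^{2\Delta}h^{-1}e^{-ca^2/\sqrt h})=o(1)$, the path $B/a$ oscillates by at most $h^{1/4}$ on every cell. Consider an interval of length $L$ on which $z^\pm\in[-3,M+1]$. There $z^\pm$ oscillates by $o(1)$ on each cell, so summing over cells gives

$$\int (z^\pm)_+^{q-1}\,(d\mathcal A-d\tau)=o(1)(1+L).$$

*Comparison.* Choose a constant $\delta'\le\delta$ such that $z_+^{q-1}$ changes by at most $\delta/2$ over any distance $\delta'$ in $[-3,M+1]$. In (a), suppose that $x-z^+$ reaches $\delta'$. Take an interval, of length $L$, on which it goes from $0$ to $\delta'$ and stays between them. There $x\ge z^+\ge\delta$, and subtracting the two equations gives

$$\delta'\le-\delta L/2+o(1)(1+L).$$

This is impossible, so $x<z^++\delta'<1$. In (b), if $x<M$ throughout, the same argument gives $z^-<x+\delta'<M+1$ throughout, a contradiction. ∎

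## B Decomposition

**Proof of Lemma 4.3.** Let $\Xi$ have columns $\boldsymbol\xi_i/(\sigma_\xi\sqrt d)$. The columns of $\Xi G^{-1/2}$, together with $\mathbf v/\|\mathbf v\|$, are orthonormal. Solve (4) with all forces removed and the same initial value and noise. Let $g$ be the coordinates of this solution in that basis, signed and ordered like $b$ and $u_i$.

For each filter, variation of constants gives $b=g_0+\Gamma$ and, as vectors indexed by the samples, $u=G^{1/2}g+G\Phi$. Thus $\omega=(G^{1/2}-I)g+(G-I)\Phi$, and

$$\|u\|,\|\Phi\|=O(\|\mathbf X^\parallel\|+\|g\|),\qquad \|\omega\|=O(\sqrt{n/d})\,(\|\mathbf X^\parallel\|+\|g\|).$$

Let $Y=\|\mathbf X^\parallel\|^2$. Homogeneity gives $\langle\mathbf X,\sum_i\lambda_i\nabla\mu_i\rangle=q\sum_i\lambda_i\mu_i\le q\beta$. So $Y$ has drift at most $2K-2Y$, which also rules out explosion. The drift of $e^{Y/4}$ is at most

$$e^{Y/4}(K/2-Y/4)\le e^{K/2}-e^{Y/4}.$$

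Hence the bound $\mathbb Ee^{Y/4}\le e^{K/2}$, which holds initially, holds at all times. By the supermartingale maximal inequality, $Y\le8K$ on a unit interval except with probability $2e^{-3K/2}$. The same argument applies to $\|g\|^2$. Since $nK/d=O(n^{-2})$, this proves (5). ∎

**Reference processes.** We compare the interacting processes $u_i$ with independent processes driven by the same Brownian motions as the $g_i$:

$$
d\tilde u_i=\big(-\tilde u_i+\tilde\lambda_i\nabla N(\tilde u_i)\big)d\tau+\sqrt2\,dB_i,\qquad \tilde\lambda_i=N(\tilde u_i)_-/\sqrt m.
$$

Start each one independently from its stationary law. Its density with respect to $\mathcal N(0,I)$ is proportional to $\exp(-N(u)_-^2/(2\sqrt m))$. The normalizing constant is at least $1/2$ and tends to $1/2$. In particular, $N(\tilde u_i)/(\varsigma\sqrt m)$ converges in law to the absolute value of a standard Gaussian.

The function $\chi(z)=m^{-1/2}z_-\exp(-z_-^2/(2\sqrt m))$ has integral one, lives on the scale $m^{1/4}$, and has total variation $O(m^{-1/4})$. Berry–Esseen and integration by parts give

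$$\mathbb E\chi(N(Z))=\frac{1+o(1)}{\varsigma\sqrt{2\pi m}}+O(m^{-3/4}).$$

Dividing by the normalizing constant, we obtain

$$
\mathbb E\tilde\lambda_i=(2+o(1))\,\bar\Lambda/n. \tag{8}
$$

As in Lemma 4.3, write $\tilde u_i=g_i+\tilde\Phi_i+\tilde\omega_i$, where $\tilde\omega_i=e^{-\tau}(\tilde u_i(0)-g_i(0))$. Let $h(u)=\sum_{r\le2m}\sigma'(u_r)$, and define the constant $c_1$ by $\mathbb Eh(Z)=c_1m$. Let $2c_2>0$ be the probability that a stationary OU coordinate stays above one for a unit of time.

For an integer $k\ge\tau_0$, call sample $i$ *regular at $k$* if $\|\tilde u_i(0)-g_i(0)\|\le n$ and the following hold.

- **(R1)** Throughout $J_k$,
$$\|g_i\|_\infty,\|\tilde u_i\|_\infty\le\log n,\qquad |N(g_i)|+|h(g_i)-c_1m|\le\sqrt m\log^{q+1}n,\qquad N(\tilde u_i)_-\le m^{1/4}\log n.$$
- **(R2)** On each $I_{k'}\subset J_k$, at least $c_2m$ of the first $m$ coordinates of $g_i$ stay above one.

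**Lemma B.1.** *For fixed $k$, the samples are regular independently, each with probability at least $1-n^{-3}$.*

*Proof.* Regularity depends only on $(g_i,\tilde u_i)$, which gives independence. At a fixed time, (R1) with its right sides halved fails with probability $e^{-\Omega(\log^2n)}$. This follows from Gaussian tails, the density of $\tilde u_i$, and Hoeffding's inequality after truncating coordinates at $\log n$.

Apply this on a grid of mesh $n^{-2}$. Both processes are stationary, and every fixed moment of their drifts is $n^{o(1)}$. By Markov's inequality, neither moves more than $n^{-1/2}$ in a given cell, except with probability $n^{-10}$. Such a move changes the quantities in (R1) by $o(1)$.

Finally, (R2) fails with probability $O(k_0e^{-cm})$ by Hoeffding's inequality, and the initial bound follows from Gaussian tails. ∎

**Lemma B.2.** *Suppose that $i$ is regular at $k$, and that (5) and $s^qS_{y_i}\ge-1$ hold on $J_k$.*

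*(a) We have $\int_{I_{k'}}\lambda_i=\widetilde O(m^{-1/2})$ for every $I_{k'}\subset J_k$, and $\|\Phi_i\|_\infty=\widetilde O(m^{-1/2})$ on $[k-k_0,k+1]$. The same bounds hold for $\tilde\lambda_i$ and $\tilde\Phi_i$.*

*(b) If also $s^qS_{y_i}\le1$ on $J_k$, then on $I_k$, and for every interval $I\subset I_k$,*

$$
|N(u_i)-N(\tilde u_i)|=\widetilde O(m^{3/8}),\qquad \Big|\int_I(\lambda_i-\tilde\lambda_i)\Big|=\widetilde O(m^{-5/8}).
$$

*If the bounds on $S_{y_i}$ hold only up to some time, the conclusions hold up to that time.*

*Proof.* We drop the index $i$. Every step uses only the past, which gives the last assertion.

(a) By the signs of $\Phi$, every coordinate contributes a nonnegative amount to $N(u)-N(g+\omega)$. On each coordinate supplied by (R2), we have $u_r\ge g_r+\omega_r\ge1/2$. Such a coordinate satisfies $\Phi_r(\tau)\ge c\int_{k'}^\tau\lambda$ and contributes at least $\sigma'(1/2)\Phi_r$. Hence

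$$N(u(\tau))\ge c'm\int_{k'}^\tau\lambda-\widetilde O(\sqrt m),\qquad \tau\in I_{k'}.$$

Once the integral exceeds $\widetilde O(m^{-1/2})$, we have $N(u)\ge2$, so $\mu\ge1$ and $\lambda\le e^{-n/4}$. This proves the first bound.

When $N(u)>2$, the vector $\lambda\nabla N(u)$ is exponentially small by (5) and Lemma A.1. When $N(u)\le2$, the same sign property gives $\sigma(u_r)=\widetilde O(\sqrt m)$ for every $r$. Each unit interval therefore adds at most

$$\widetilde O\big(m^{-1/2}\,m^{(q-1)/(2q)}\big)=o(1)$$

to $|\Phi_r|$, while earlier contributions decay at rate one. Since $e^{-k_0}\sqrt K=o(1)$, we get $\|\Phi\|_\infty\le1$ from time $k-2k_0$ on. From then on $\sigma'(u_r)=\widetilde O(1)$, and repeating the argument gives the second bound.

The proof for the reference process is the same. It uses $\tilde\lambda=0$ when $N(\tilde u)\ge0$, together with $\|\tilde\omega\|\le1/n$ and $\|\tilde\Phi\|_\infty\le3\log n$.

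(b) Put $D=\Phi-\tilde\Phi$, $N=N(u)$ and $\tilde N=N(\tilde u)$. On $[k-k_0,k+1]$, part (a) gives $\|D\|=\widetilde O(1)$. The Hessian of $N(\cdot)$ has operator norm $\widetilde O(1)$ between $u$ and $\tilde u$. By Taylor's theorem, both $\langle D,\nabla N(u)\rangle$ and $\langle D,\nabla N(\tilde u)\rangle$ equal $N-\tilde N+\widetilde O(1)$. Thus

$$\frac12\frac d{d\tau}\|D\|^2\le-\|D\|^2+(\lambda-\tilde\lambda)(N-\tilde N)+\widetilde O(1)(\lambda+\tilde\lambda).$$

We bound the middle term in three cases.

- If $N\ge\tilde N$, it is at most $\lambda(N-\tilde N)\le\widetilde O(m^{1/4})\lambda+e^{-n/4}$, by Lemma A.1 and (R1).
- If $N<\tilde N$ and $N\le-1$, then $\mu\le0$, so $\lambda\ge n\ge\tilde\lambda$ and the term is nonpositive.
- If $-1<N<\tilde N$, it is at most $\tilde\lambda(\tilde N+1)\le\tilde\lambda$.

Integrating and using (a) gives $\|D\|=\widetilde O(m^{-1/8})$ on $I_k$. Since $\|\nabla N\|=\widetilde O(\sqrt m)$, the first claim follows.

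Let $\mathbf 1_\pm=(\mathbf 1,-\mathbf 1)\in\mathbb R^{2m}$. Then

$$\langle\mathbf 1_\pm,\dot D+D\rangle=\lambda h(u)-\tilde\lambda h(\tilde u).$$

Both $h(u)$ and $h(\tilde u)$ equal $c_1m+\widetilde O(\sqrt m)$. Integrating over $I$ gives $c_1m\int_I(\lambda-\tilde\lambda)=\widetilde O(m^{3/8})$. ∎

We need these estimates for exponentially many intervals, so the good event below must fail with probability much smaller than $e^{-\Delta}$. Put $\kappa=(\log m)^{1/4}$ and $\zeta_i=\sup_{J_k}\|g_i\|_\infty$. Call $i$ *exposed at $k$* if it is regular at $k$ and $N(g_i)\le-2\kappa\sqrt m$ on a subset of $I_k$ of measure at least $1/m$.

**Proposition B.3.** *Let $\rho<1/2$ and $k\ge\tau_0$. With probability at least $1-e^{-2\Delta}$, the following event $\mathcal G_k$ holds.*

1. *The bounds (5) and $\|g_0\|_\infty\le3a$ hold on $J_k$.*
2. *The irregular samples satisfy $\sum_i(1+\zeta_i)\le3\Delta$.*
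3. *For every interval $I\subset I_k$, the regular samples of each class satisfy $\sum_i\int_I\tilde\lambda_i=\bar\Lambda(|I|+o(1))$.*
4. *Each class has at least $n/m$ exposed samples.*

*Proof.* An OU coordinate satisfies $\mathbb P(\sup_{I_k}|g|>z)=O(e^{-z^2/3})$. Together with Lemma 4.3 and (7), this gives item 1.

The same tail bound gives $\mathbb Ee^{2\zeta_i}=O(mk_0)$. By Cauchy–Schwarz and Lemma B.1,

$$\mathbb E\exp\big((1+\zeta_i)\mathbf 1\{i\text{ irregular}\}\big)\le1+1/n.$$

So item 2 fails with probability at most $e^{1-3\Delta}$.

For item 3, the variables $\mathbf 1\{i\text{ regular}\}\int_I\tilde\lambda_i$ are independent and lie in $[0,1]$. Their mean is $|I|\,\mathbb E\tilde\lambda_i+O(1/n)$. By Hoeffding's inequality, their sum deviates from its mean by $n/m$ with probability at most $2e^{-n/m^2}$. Apply this to all intervals with endpoints on a grid of mesh $1/m$. Then use (8) and monotonicity in $I$.

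For item 4, Berry–Esseen gives $\mathbb P(N(Z)\le-2\kappa\sqrt m)=m^{-o(1)}$. This is the expected measure of the set in the definition, so each sample is exposed with probability $m^{-o(1)}$. Hoeffding's inequality bounds the failure probability by $2e^{-n/m^2}$. By (7), $n/m^2\gg\Delta$. ∎

On $\mathcal G_k$ we have $b\ge-3a$ coordinatewise on $J_k$, so

$$s^qS_y\ge s^q\|(b_y)_+\|_q^q-m(3as)^q\ge-o(1). \tag{9}$$

On each $I_k$, let $\Lambda_y^{\rm reg}$ be the total force of the class-$y$ samples that are regular at $k$, and put $d\mathcal A_y=(\Lambda_y^{\rm reg}/\bar\Lambda)\,d\tau$. Lemma B.2(b) and item 3 give the key estimate. *On $\mathcal G_k$, as long as $s^qS_y\le1$ has held since the start of $J_k$,*

$$
\int_I d\mathcal A_y=|I|+o(1)\qquad\text{for every interval }I\subset I_k. \tag{10}
$$

The error bound is deterministic and does not depend on $k$.

## C Signal Learning

We prove Theorem 4.4. Fix a time $\tau_1\ge e^{(1+\nu)\Delta}$. Put $T_*=\lfloor e^{(1+\nu)\Delta}/4\rfloor$ and $k_1=\lceil\tau_1\rceil-3T_*$. With high probability, $\mathcal G_k$ holds for all $k_1\le k\le\lceil\tau_1\rceil$. We work on this event and need no other information about the past.

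Fix a class $y$, and set

$$\Theta=\max_r\Gamma_{y,r}/a,\qquad \Theta_1=m^{-1/q}/(2as)=n^{\Omega(1)}.$$

Each coordinate of $\Gamma$ decays at rate at most one. So if $\Theta(k)\ge6e^L$, the maximizing filter satisfies $b_{y,r}\ge ae^{-L}\Theta(k)/2$ throughout $[k,k+L]$. Lemma 4.3 and (6) then give

$$
\Theta(k+L)\ge2^{1-q}e^{-qL}\,\Theta(k)^{q-1}\int_k^{k+L}\frac{\Lambda_y}{\bar\Lambda}\,d\tau. \tag{11}
$$

### C.1 First Stage

**Lemma C.1.** *With high probability, $\Theta\ge\Theta_1$ at some time in $[k_1,k_1+2T_*]$.*

*Proof.* Suppose not. Then $s^qS_y\le m(2as\Theta_1)^q=1$ on this interval, so (10) holds from time $k_1+3k_0$ on. By Lemma 4.3 and (6), $x=b_{y,1}/a$ satisfies the hypotheses of Lemma A.3(b) with $\mathcal A=\mathcal A_y$ and $\mathcal E=0$.

Apply that lemma with $\nu/2$ and a large constant $M$. On its high-probability event, $x$ reaches $M$ within time $T_*$. At the next integer time, $\Theta\ge(M-3)/e$. If $M$ is large enough, (10) and (11) with $L=1$ show that $\Theta$ then doubles at every step. It reaches $\Theta_1$ in $O(\log n)$ steps, a contradiction. ∎

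### C.2 Second Stage

Let $T=\lceil\log m\rceil$ and $b_*=(\kappa\sqrt m)^{1/q}/s$. By (7), $am^{1/q}=o(b_*)$.

**Lemma C.2.** *With high probability, $s^qS_y\ge c\kappa\sqrt m$ throughout $[\tau_1-T,\tau_1]$, where $c=c(q)>0$.*

*Proof.* Let $k$ be an integer with $\Theta(k)\ge\Theta_1/(3m)$, and put $k'=k+T-1$. We claim that

$$
\Theta(k+T)\ge\frac{\Theta_1}{3m},\qquad \|\Gamma_y(k+T)\|_q\ge\min\big\{2\|\Gamma_y(k)\|_q,\ b_*/6\big\}. \tag{12}
$$

First suppose that $s^qS_y>\kappa\sqrt m$ at some time in $I_{k'}$. At that time, $\|\Gamma_y\|_q\ge b_*-3am^{1/q}\ge b_*/2$. Hence $\|\Gamma_y(k+T)\|_q\ge b_*/6$, which also implies $\Theta(k+T)\ge\Theta_1$.

Otherwise, let $i$ be a class-$y$ sample exposed at $k'$, and suppose that $\int_k^{k+T}\lambda_i\le1/m$. Lemma B.2(a) and the equation for $\Phi_i$ give $\|\Phi_i\|_\infty=\widetilde O(1/m)$ on $I_{k'}$. There, $N(u_i)=N(g_i)+\widetilde O(1)$. Thus $\mu_i\le0$ on a set of measure at least $1/m$, and Lemma A.1 gives $\int\lambda_i\ge n/m$, a contradiction.

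Every exposed sample therefore contributes at least $1/m$, so $\int_k^{k+T}\Lambda_y\ge n/m^2$. By (11),

$$\Theta(k+T)\ge m^{-O(1)}\Theta(k)^{q-1}\ge m\,\Theta(k).$$

This at least doubles $\|\Gamma_y\|_q$, which proves (12).

The hypothesis of (12) holds at each of the $T$ integers following the time in Lemma C.1. Iterating from each of them shows that $\|\Gamma_y\|_q\ge b_*/6$ at every later integer up to $\lceil\tau_1\rceil$, after a delay of $O(\log^2m)$. Between integers, the norm loses a factor of at most $e$. The lemma now follows from (9). ∎

Applying Lemmas C.2 and A.2 to both classes gives $\mathrm{Test}=o(1)$.

In Itô's formula for $N(g_i)$, the initial value and the drift are sums of $2m$ independent centered variables. The Rosenthal and Burkholder–Davis–Gundy inequalities give $\mathbb E\sup_{I_k}|N(g_i)|^6=O(m^3)$. Since $T/\kappa^6\to0$,

$$\sup_{[\tau_1-T,\tau_1]}|N(g_i)|=o_P(\kappa\sqrt m).$$

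Also $N(u_i)\ge N(g_i+\omega_i)$. So, for each $i$, with high probability,

$$\mu_i\ge1\quad\text{throughout }[\tau_1-T,\tau_1]. \tag{13}$$

In particular, $\mathrm{Train}=o(1)$.

### C.3 Membership Advantage

Here the data are random. Let $E=\operatorname{span}(\mathbf v,\boldsymbol\xi_2,\dots,\boldsymbol\xi_n)$. Write

$$\boldsymbol\xi_1/\|\boldsymbol\xi_1\|=\mathbf p+\sqrt{1-\|\mathbf p\|^2}\,\mathbf n,$$

where $\mathbf p\in E$ and $\mathbf n\perp E$ is a unit vector. Then $\|\mathbf p\|=O_P(\sqrt{n/d})$, so (5) gives $\|\mathbf X\mathbf p\|=O_P(1/n)$ at any fixed time.

*Removing the sample.* Let $\mathbf X'$ agree with $\mathbf X$ until time $\tau_1-T$ and then follow (4) without the term of sample 1. Stop both processes if $\|\lambda_1\nabla\mu_1\|$ reaches $1/n$ during $[\tau_1-T,\tau_1]$. By Girsanov's theorem, the relative entropy between the stopped laws is at most $T/(4n^2)$. By (5), (13) and Lemma A.1, $\mathbf X$ is stopped with probability $o(1)$. Thus $\mathbf X$ and $\mathbf X'$, jointly with the data, are within total variation $o(1)$.

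*Erasing its trace.* After time $\tau_1-T$, the vector $\mathbf X'\mathbf n$ is an OU process whose noise is independent of the other components. Its initial norm is $O_P(\sqrt m)$ by Lemma B.2(a). Since $e^{-T}\sqrt m\to0$, its conditional law at time $\tau_1$ is within total variation $o_P(1)$ of $\mathcal N(0,I_{2m})$. The components orthogonal to all the data are already independent standard Gaussians. Up to total variation $o(1)$, we may therefore write

$$\mathbf X(\tau_1)=\mathbf X^E+\mathbf Z.$$

Here the rows of $\mathbf X^E$ lie in $E$. Given $\mathbf X^E$ and the data, the rows of $\mathbf Z$ are independent standard Gaussians on $E^\perp$.

*Comparing with the decoy.* Both laws in Definition 3.2 are invariant under the orthogonal maps that fix $\mathbf v$. Their total variation distance therefore equals that of the maximal invariant

$$\big(y_1,\ \|\boldsymbol\xi\|,\ b,\ \mathbf X\mathbf H\mathbf X^\top,\ \mathbf X\boldsymbol\xi/\|\boldsymbol\xi\|\big),\qquad \boldsymbol\xi\in\{\boldsymbol\xi_1,\boldsymbol\xi_1'\}.$$

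The first four entries are the same in both cases. For the decoy, the last entry is conditionally within $o_P(1)$ of $\mathcal N(0,I)$ by Lemma A.2.

For the member, condition on the data, $\mathbf X^E$ and $\mathbf Z\mathbf Z^\top$. These determine the first four entries. The vector $\mathbf Z\mathbf n$ is then $(\mathbf Z\mathbf Z^\top)^{1/2}$ times the first $2m$ coordinates of a uniform unit vector in $\mathbb R^{d-n}$. Moreover, $\|\mathbf Z\mathbf Z^\top/(d-n)-I\|=o_P(1)$. By the Diaconis–Freedman bound, the last entry

$$\mathbf X^E\mathbf p+\sqrt{1-\|\mathbf p\|^2}\,\mathbf Z\mathbf n$$

is also conditionally within $o_P(1)$ of $\mathcal N(0,I)$. Hence $\mathrm{Adv}=o(1)$, which completes the proof of Theorem 4.4. ∎

## D Noise Memorization

We show that the signal stays small, and then deduce Theorem 4.5.

### D.1 First Stage

**Lemma D.1.** *With high probability, $\|b\|_\infty\le1+\log n$ on $[0,\tau_0]$.*

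*Proof.* With high probability, (5) and $\|g_0\|_\infty\le\log n$ hold on $[0,\tau_0]$. Also with high probability, every sample has, on every $I_k\subset[0,\tau_0]$, a coordinate $r\le m$ with $g_{i,r}\ge1$ throughout.

For that coordinate, put $\varphi=\frac12+\Phi_{i,r}$. Then $\frac12\le\varphi\le u_{i,r}$, so $\dot\varphi\ge-\varphi+q\lambda_i\varphi^{q-1}$. Dividing by $\varphi^{q-1}$ and integrating gives

$$q\int_{I_k}\lambda_i\le2^{q-2}\Big(1+\frac1{q-2}\Big).$$

As long as $\|\Gamma\|_\infty\le1$, each unit interval therefore adds at most $\widetilde O(ns^q)$ to each coordinate of $\Gamma$. Since $ns^q=n^{-\Omega(1)}$, the norm $\|\Gamma\|_\infty$ does not reach one before $\tau_0$. ∎

### D.2 Second Stage

**Lemma D.2.** *Let $\rho<1/2$. With high probability, $|S_y|\le(2a)^q$ for both classes throughout $[0,e^{(1-\nu)\Delta}]$.*

*Proof.* With high probability, Lemma D.1 holds and so does every $\mathcal G_k$ with $\tau_0\le k\le e^{(1-\nu)\Delta}$. Fix $y$ and define

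$$\Psi(b)=\frac12\sum_{r=1}^m\big[(b_{y,r}-1)_+^2+(b_{-y,r})_-^2\big],\qquad x=\sqrt{2\Psi}/a.$$

Then $\|\nabla\Psi\|=ax$ and $|S_y|\le(ax+\sqrt m)^q$, and the Laplacian of $\Psi$ is at most $2m$. Furthermore,

$$
\langle\nabla\Psi,b\rangle\ge a^2x^2,\qquad \langle\nabla\Psi,\nabla S_{-y}\rangle=0,\qquad \langle\nabla\Psi,\nabla S_y\rangle\le q(S_y-1)_+.
$$

To check the last inequality, note that its left side equals

$$q\sum_r(b_{y,r}-1)_+(b_{y,r})_+^{q-1}-q\sum_r(b_{-y,r})_-^q.$$

This is nonpositive if every $b_{y,r}\le1$, and at most $qS_y-q$ otherwise.

We have $x(\tau_0)=o(1)$. Run the process until $x$ first reaches one. Up to then, $s^q|S_y|\le(2as)^q\le1$, so (10) holds. Let $\delta$ be the constant of Lemma A.3. Where $x\ge\delta$, Itô's formula and the concavity of the square root give

$$
dx\le\Big(-x+\frac{2m+q\,s^q(S_y-1)_+\Lambda_y}{a^2x}\Big)d\tau+\frac{\sqrt2}{a}\,dB. \tag{14}
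$$

Here $B$ is the integral of the unit vector $\nabla\Psi/\|\nabla\Psi\|$ against $B_0$, with a fixed unit vector used where $\Psi=0$. It is a scalar Brownian motion.

By (6), the regular samples contribute at most $(x^{q-1}+o(1))\,d\mathcal A_y$ to (14).

Now let $i$ be a class-$y$ sample that is irregular at $k$, and suppose that $S_y>1$. If $\mu_i\ge s^qS_y/2$, then $\lambda_i\le e^{-n/4}$. Otherwise $\sum_{r>m}\sigma(u_{i,r})\ge s^qS_y/2$. Since the $\ell_q$ norm is at most the $\ell_{q-1}$ norm, this gives

$$
s^qS_y/2\le(s^qS_y/2)^{1/q}\sum_{r>m}(u_{i,r})_+^{q-1}\le2as\sum_{r>m}(u_{i,r})_+^{q-1}.
$$

If $r>m$ and $|\Phi_{i,r}|>1+\zeta_i$, then $u_{i,r}<0$, so $|\Phi_{i,r}|$ decays at rate one. It is $O(\sqrt K)$ at the start of $J_k$, and hence at most $1+\zeta_i$ on $I_k$. Therefore

$$\int_{I_k}\lambda_i\sigma'(u_{i,r})\le e\,|\Phi_{i,r}(k+1)|\le e(1+\zeta_i).$$

By item 2 of Proposition B.3, the total contribution of the irregular samples to (14) over $I_k$ is at most

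$$O\Big(\frac{as\cdot m\cdot\Delta+ne^{-n/4}}{\delta a^2}\Big)=o(1).$$

Collect this term, the term $2m/(\delta a^2)$ and the term $o(1)\,d\mathcal A_y$ into $d\mathcal E$. Lemma A.3(a) then shows that, with high probability, $x$ does not reach one by time $e^{(1-\nu)\Delta}$. ∎

**Lemma D.3.** *Let $\rho>1/2$. Uniformly over $k\ge\tau_0$, we have $\sup_{J_k}s^q|S_y|=o_P(1)$.*

*Proof.* Let $\mathbf X^\circ$ be the point in the span of the data with $b=\mathbf 1$ and $u_i=\mathbf 1_\pm$ for all $i$. Then $\|\mathbf X^\circ\|^2=O(nm)$, and

$$
\langle\mathbf X^\circ,\nabla\mu_i\rangle\ge q\,s^q\sum_r(b_{y_i,r})_+^{q-1}+q\sum_{r\le m}(u_{i,r})_+^{q-1}\ge q\min\{s^q,\mu_i\}.
$$

The last step is immediate if one of these coordinates is at least one. Otherwise it follows from $z^{q-1}\ge z^q$ on $[0,1]$. By homogeneity and Lemma A.1, for $\tau\ge k_0$,

$$\lambda_i\langle\mathbf X-\mathbf X^\circ,\nabla\mu_i\rangle\le q\lambda_i(\mu_i-s^q)_+\le qe^{-n/4}.$$

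So $Y=\|\mathbf X^\parallel-\mathbf X^\circ\|^2$ has drift at most $-Y+O(nm)$. The proof of Lemma 4.3 gives $\mathbb EY(k_0)=O(K)$, and hence $\mathbb EY=O(nm)$ for $\tau\ge2k_0$. The maximal inequality gives $\sup_{J_k}Y=O_P(nmk_0)$. Finally, $|S_y|\le\|b\|^q$ and $s^2nmk_0\to0$. ∎

**Proof of Theorem 4.5.** Let $\tau$ lie in the stated range, and put $k=\lfloor\tau\rfloor$. By Lemma D.2 or D.3, $s^q|S_y|=o_P(1)$ uniformly on $J_k\cap[0,\tau]$. By Lemma A.2, a fresh sample and the decoy are each misclassified with probability $\frac12+o(1)$.

By Lemmas B.1 and B.2(b), each training sample satisfies

$$\frac{\mu_i}{\varsigma\sqrt m}=\frac{N(\tilde u_i)}{\varsigma\sqrt m}+o_P(1).$$

The right side converges in law to the absolute value of a standard Gaussian, so $\mathrm{Train}=o(1)$. The attack that declares membership upon correct classification therefore has advantage $\frac12-o(1)$. ∎
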